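# The Minimax Threshold for Permutation Recovery in Linear Regression with Partially Shuffled Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multivariate linear regression in which at most $k$ of $n$ responses are attached to the wrong predictors. Slawski, Rahmani and Li showed that linear assignment restores the pairing once the signal-to-noise ratio (SNR) exceeds a bound depending on $n$ and on the stable rank of the regression parameter. Later work found sharp thresholds for unrestricted permutations. None of these thresholds improves when $k$ is small. We determine the minimax error probability for every $n$, every $k$ and every regression parameter, up to constant factors and an arbitrarily small relative change in the noise level. It is attained in polynomial time by a penalized assignment followed by a repair of swapped pairs. For a single response, exact recovery is possible if and only if $\mathtt{SNR}\gg k^4+k^2\log n$, whereas unrestricted permutations require $\mathtt{SNR}\gg n^4$. For large stable rank and $k\to\infty$, the sharp threshold falls from $4\log n$ to $\max\{4\log k,(\sqrt{\log n}+\sqrt{(\log k)/2})^2\}$. Under a condition on the dimensions, the same thresholds are attained with an unknown regression parameter.

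## 1 INTRODUCTION

Two files describe the same $n$ entities. One contains predictors $\mathbf{x}_1,\dots,\mathbf{x}_n\in\mathbb{R}^d$, and the other contains responses $\mathbf{y}_1,\dots,\mathbf{y}_n\in\mathbb{R}^m$. Record linkage has paired the rows, and most of its links are right. The remaining links have to be found and corrected from the data. Re-pairing problems have a long history in statistics [6], and the regression version with few wrong links was formulated in [13].

**Model and Problem Statement.** We observe $\{(\mathbf{x}_i,\mathbf{y}_i)\}_{i=1}^n$ with

$$\mathbf{y}_i=\mathbf{B}^{*\top}\mathbf{x}_{\pi^*(i)}+\sigma\mathbf{e}_i,\qquad 1\le i\le n. \tag{1}$$

The vectors $\mathbf{x}_i$ and $\mathbf{e}_i$ are independent standard Gaussian, $\mathbf{B}^*\in\mathbb{R}^{d\times m}$ is non-zero, and $\sigma>0$. The permutation $\pi^*$ is fixed and unknown. It lies in the set $\mathcal{P}_{n,k}$ of permutations moving at most $k$ indices, where $2\le k\le n$. We write

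$$S_*=\{i:\pi^*(i)\ne i\},\qquad \mathtt{SNR}=\|\mathbf{B}^*\|_F^2/\sigma^2,\qquad \varrho=\|\mathbf{B}^*\|_F^2/\|\mathbf{B}^*\|_{\rm op}^2,$$

so that $\varrho$ is the stable rank. Theorem 1 of Slawski, Rahmani and Li [15] concerns known $\mathbf{B}^*$. It states that least squares assignment returns $\pi^*$ with probability at least $1-n^{-\epsilon}-\delta$ if

$$\mathtt{SNR}>16\log(n/(2\delta))\cdot\max\{\alpha_0^{-2},\,n^{4(1+\epsilon)/(\kappa\varrho)}\}, \tag{2}$$

where $\alpha_0,\kappa$ are unspecified universal constants. We seek the best possible replacement for (2). The relevant quantity is the minimax error

$$\mathsf{err}^*(\sigma)=\inf_{\widehat\pi}\max_{\pi^*\in\mathcal{P}_{n,k}}\mathbf{P}(\widehat\pi\neq\pi^*),$$

where $\widehat\pi$ may use $\mathbf{B}^*$, $\sigma$ and $k$.

**Main Challenges.** Least squares assignment has the same error probability for every $\pi^*$, so no refinement of its analysis can exploit sparsity. Nor is the problem a matching problem of size $k$, because $S_*$ is unknown.

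A penalty on the number of moved indices is a natural remedy, but the usual union bound is inadequate for it. A competitor to $\pi^*$ can move $a$ correctly matched indices and fix $a$ mismatched ones. It pays no extra penalty, and there can be about $n^a$ such competitors. The two kinds of error also call for different exponents in the Chernoff bound, although both can occur in one cycle.

**Proposed Approach and Contributions.** For $0\le s\le1$, define

$$\varphi(s)=\det\!\big(I+4s(1-s)\,\mathbf{B}^{*\top}\mathbf{B}^*/\sigma^2\big)^{-1/2},$$

and put

$$Q_1=k^2\varphi(1/2),\qquad Q_2=\min_{0\le s\le1/2}n^{2s}k^{1-s}\varphi(s),\qquad Q=Q(\sigma)=\max\{Q_1,Q_2\}. \tag{3}$$

Our main result is that, for all $n,k,d,m,\mathbf{B}^*,\sigma$ and $\epsilon\in(0,1)$,

$$c_\epsilon\min\{1,Q((1-\epsilon)\sigma)\}\ \le\ \mathsf{err}^*(\sigma)\ \le\ C\,Q(\sigma). \tag{4}$$

Here $C$ is universal and $c_\epsilon>0$ depends only on $\epsilon$. The upper bound is attained by one linear assignment and one pass over pairs of indices. When $k$ and $\varrho$ diverge, the minimax error passes sharply from zero to one at $Q=1$. We also prove a guarantee for unknown $\mathbf{B}^*$.

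**Related Work.** For unrestricted permutations and $m=1$, the need for an SNR polynomial in $n$ was shown in [12]. The threshold $n^{4+o(1)}$ for an unknown parameter and $d=o(n)$ is due to [10]. For known $\mathbf{B}^*$, the database alignment result of [3] gives the sufficient condition $n^2\varphi(1/2)\to0$. Converses in isotropic or weakly correlated settings appear in [3, 4, 9, 16]. Since $Q=n^2\varphi(1/2)$ when $k=n$, that case of our upper bound on $\mathsf{err}^*$ is known. Our contribution is the dependence on $k$.

Sufficient conditions of the type (2) also appear in [14, 19]. The Fano bound of [19] applies to $\mathcal{P}_{n,k}$, but excludes recovery only when $-\log\varphi(1/2)$ is at most of order $(k/n)\log n$. Identifying $S_*$ before matching is discussed in [14, 17].

Hamming penalties are not new: they arise from the priors in [18] and are used by Ota and Imaizumi [11]. The latter paper is closest to ours in method. For a scalar response, it proves that a penalized assignment succeeds under a separation condition involving only the mismatched rows. In comparison, (4) covers every spectrum and includes a matching converse.

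Our proofs borrow the comparison of long cycles with transpositions from [2, 3], and the second moment method over transpositions from the alignment literature [3, 9]. The fractional powers in our truncation argument are modeled on Gallager's bound [7].

## 2 APPROACH: PENALIZED ASSIGNMENT WITH PAIR REPAIR

Given a matrix $\mathbf{B}$, define

$$\Gamma_{ij}=\frac{\|\mathbf{y}_i-\mathbf{B}^\top\mathbf{x}_j\|_2^2}{2\sigma^2},\qquad g_{ij}=\Gamma_{ii}+\Gamma_{jj}-\Gamma_{ij}-\Gamma_{ji}.$$

We take $\mathbf{B}=\mathbf{B}^*$ unless stated otherwise. Then $g_{ij}$ is the log-likelihood ratio between swapping $i,j$ and leaving both in place.

> **Algorithm 1** Recovery of a sparse permutation
>
> **1. Penalized Assignment:** Let $\widetilde\pi$ minimize, over all permutations,
> $$F(\pi)=\sum_{i=1}^n\Gamma_{i\pi(i)}+(\log n)\,|\{i:\pi(i)\ne i\}|.$$
>
> **2. Pair Repair:** Let $U$ be the set of fixed points of $\widetilde\pi$, and let $\tau=\log(n^2/k)$. Select each pair $\{i,j\}\subseteq U$ with $g_{ij}>\tau$ and $g_{ij}>\max\{g_{il},g_{jl}\}$ for all $l\in U\setminus\{i,j\}$.
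>
> **Output:** The permutation $\widehat\pi$ that swaps the selected pairs and otherwise agrees with $\widetilde\pi$.

The selected pairs are disjoint. The penalty adds a constant to the off-diagonal costs, so Step 1 is a linear assignment problem [1]. Once $\Gamma$ is formed, the algorithm takes $O(n^3)$ operations.

**Rationale.** The two terms in (3) correspond to two obstructions. First, two mismatched responses may fit each other's predictors better than their own. There are up to about $k^2$ such pairs, which gives $Q_1$. Second, up to $k/2$ swapped pairs must be told apart from up to about $n^2$ pairs that were left alone. Balancing the two errors of this test gives $\tau$ and $Q_2$.

We show that there are no further obstructions. If $Q$ is small, Step 1 recovers every cycle of $\pi^*$ of length at least three and creates no false cycle. It may miss some 2-cycles, and Step 2 restores them.

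## 3 PERMUTATION RECOVERY

A *cycle* $\gamma$ is a cyclic permutation of $|\gamma|\ge2$ indices that fixes all other indices. Put $D(\gamma)=F(\pi^*\circ\gamma)-F(\pi^*)$. For a margin $\omega\in\{0,1\}$, let $\mathcal{E}_\omega$ be the event that

- **(a)** $D(\gamma)>\omega|\gamma|$ for every cycle $\gamma$ that is not a 2-cycle of $\pi^*$;
- **(b)** $g_{ij}<\tau-2\omega$ for all distinct $i,j\notin S_*$;
- **(c)** $g_{ij}>\tau+2\omega$ for every 2-cycle $(i\,j)$ of $\pi^*$.

**Lemma 1.** *For any cost matrix $\Gamma$ and any threshold $\tau$, the event $\mathcal{E}_0$ implies $\widehat\pi=\pi^*$.*

Most of the work lies in the next statement.

**Lemma 2.** *There is a universal constant $C$ such that $\mathbf{P}(\mathcal{E}_1^c)\le CQ$ for every $\pi^*\in\mathcal{P}_{n,k}$.*

Together, the two lemmas give our replacement for (2).

**Theorem 1.** *For every $\pi^*\in\mathcal{P}_{n,k}$, Algorithm 1 satisfies*
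$$\mathbf{P}(\widehat\pi\ne\pi^*)\le CQ.$$
*Moreover, fix $\eta\in(0,1)$ and replace $\tau$ by $\tau_\eta=\min_{0<\theta\le1}\theta^{-1}\log(n^2\varphi(\theta)/\eta)$. The resulting algorithm does not use $k$, and its error on $\mathcal{P}_{n,k}$ is at most $(C+1)\eta$ for every $k$ with $Q\le\eta$.*

The converse applies to all estimators, whatever their running time.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that*
$$\mathsf{err}^*(\sigma)\ge c_\epsilon\min\{1,Q((1-\epsilon)\sigma)\}.$$
*Along any sequence of problems with $Q((1-\epsilon)\sigma)\to\infty$, we have $\mathsf{err}^*(\sigma)\to1$.*

The function $Q(\sigma)$ is continuous and non-decreasing, with limits $0$ and $k^2$. It is strictly increasing while it is below $k$. Hence there is a unique $\sigma_*$ with $Q(\sigma_*)=1$.

**Corollary 1.**

1. *We have $\mathsf{err}^*(\sigma)\asymp\min\{1,Q(\sigma)\}$, with constants depending only on $\mathrm{rank}(\mathbf{B}^*)$.*
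2. *Let $k\to\infty$ and $\varrho\to\infty$, and fix $\epsilon\in(0,1)$. If $\sigma\le(1-\epsilon)\sigma_*$, the error of Algorithm 1 tends to zero uniformly over $\mathcal{P}_{n,k}$. If $\sigma\ge(1+\epsilon)\sigma_*$, then $\mathsf{err}^*(\sigma)\to1$.*

The error of unpenalized assignment does not depend on $\pi^*$. It therefore obeys Theorem 2 with $k=n$, even if $\pi^*$ is the identity. The gain from sparsity thus requires an estimator different from the one in [15].

**Plug-in of $\widehat{\mathbf{B}}$.** The margin in Lemma 2 allows $\mathbf{B}^*$ to be estimated from the same data. One option is the median selection rule for metric spaces, as in [8]. Form $2k+1$ disjoint groups of $\lfloor n/(2k+1)\rfloor$ rows and fit least squares in each. Let $\widehat{\mathbf{B}}_{\rm med}$ be the fit whose median operator-norm distance to all $2k+1$ fits is smallest.

**Theorem 3.** *Let $\pi^*\in\mathcal{P}_{n,k}$, and run Algorithm 1 with an arbitrary estimator $\widehat{\mathbf{B}}$. Its error probability is at most*
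$$CQ+\frac1n+\mathbf{P}\Big(\max_i\|(\widehat{\mathbf{B}}-\mathbf{B}^*)^\top\mathbf{x}_i\|_2>\frac{\sigma}{10\sqrt{m+\log n}}\Big).$$
*There is a universal $C_1$ such that, if $n\ge C_1k(d+m+\log n)^3$, the error probability with $\widehat{\mathbf{B}}_{\rm med}$ is at most $CQ+4/n$.*

For instance, if $k\le n^\beta$ with $\beta<1$ and $d+m=o(n^{(1-\beta)/3})$, the thresholds are the same for known and unknown $\mathbf{B}^*$.

## 4 EXAMPLES

We now evaluate $Q$ in three situations. The first is directly comparable with (2).

**Proposition 1.**

1. *(Arbitrary spectrum.) For $\eta\in(0,1)$, we have $Q\le\eta$ whenever*
$$\mathtt{SNR}\ge\max\Big\{\varrho\big[(k^2/\eta)^{2/\varrho}-1\big],\ 11\log(n/\eta)\,(k/\eta)^{2/\varrho}\Big\}. \tag{5}$$
2. *(Fixed rank.) Suppose that $\mathbf{B}^*$ has rank $r_0$ and equal non-zero singular values. With constants depending only on $r_0$,*
$$\mathsf{err}^*\asymp\min\Big\{1,\frac{k^2+k(\log n)^{r_0/2}}{\mathtt{SNR}^{r_0/2}}\Big\}.$$
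*In particular, $\mathsf{err}^*\to0$ if and only if $\mathtt{SNR}/(k^{4/r_0}+k^{2/r_0}\log n)\to\infty$.*
3. *(Large stable rank.) If $k\to\infty$ and $\varrho/\log n\to\infty$, the critical SNR is*
$$\frac{\|\mathbf{B}^*\|_F^2}{\sigma_*^2}=(1+o(1))\max\Big\{4\log k,\ \Big(\sqrt{\log n}+\sqrt{\tfrac12\log k}\Big)^2\Big\}.$$

Condition (5) replaces the power of $n$ in (2) by a power of $k$, and $n$ enters only through a logarithm. The table gives the thresholds for $k=n^{\beta+o(1)}$, $k\to\infty$. Its last column is also what unpenalized assignment needs at every $\beta$.

| $\beta$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $m=1$: exponent of $n$ in the SNR | 0 | 0.4 | 1 | 2 | 3 | 4 |
| $\varrho\gg\log n$: $\mathtt{SNR}/\log n$ | 1 | 1.50 | 1.83 | 2.25 | 3 | 4 |

The second row changes form at $\beta=(2-1/\sqrt2)^{-2}\approx0.598$. Above this value, the threshold is the same as if $S_*$ were known. Below it, locating the mismatches is the harder task.

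## 5 CONCLUSION

The error in recovering a sparse permutation is governed by the explicit quantity $Q$, and a polynomial-time algorithm attains the resulting threshold for every spectrum and every number of mismatches. The analysis assumes Gaussian data, a known noise level, and a permutation chosen independently of the data. The dimension condition in Theorem 3 has not been optimized. Our converse uses permutations with many 2-cycles, and we leave open the threshold for a uniformly random element of $\mathcal{P}_{n,k}$.

## Appendix

**Preliminaries.** Dividing the responses and $\mathbf{B}^*$ by $\sigma$, we may work with unit noise. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\mathbf{B}^{*\top}\mathbf{B}^*$ after this rescaling. We drop boldface for vectors and put $v_i=\mathbf{B}^{*\top}x_{\pi^*(i)}$. The *records* $(v_i,y_i)$ are i.i.d.

Let $\nu$ and $\mu$ be the laws of $v_i$ and $y_i$. Let $L(v,y)>0$ be the density of $N(v,I_m)$ with respect to $\mu$, so that a record has density $L$ with respect to $\nu\otimes\mu$. Integrals in $v$ and $y$ are taken against $\nu$ and $\mu$, and kernels are identified with integral operators. For $0\le\theta\le1$, set

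$$T_\theta(v,v')=\int L(v,y)^{1-\theta}L(v',y)^\theta\,d\mu(y)=\exp\big(-\tfrac12\theta(1-\theta)\|v-v'\|^2\big).$$

This kernel is symmetric and positive semidefinite, and $T_\theta=T_{1-\theta}$. A Gaussian integral gives $\|T_\theta\|_{\rm HS}^2=\varphi(\theta)$. For a cycle $\gamma$ of length $r$, define

$$R(\gamma)=\prod_{i\in\gamma}\frac{L(v_{\gamma(i)},y_i)}{L(v_i,y_i)}.$$

Integrating out the responses yields

$$\mathbf{E}R(\gamma)^\theta=\operatorname{tr}T_\theta^r\le\varphi(\theta)^{r/2}, \tag{6}$$

with equality for $r=2$. Note that $R((i\,j))=e^{g_{ij}}$ if $i,j\notin S_*$, and $R((i\,j))=e^{-g_{ij}}$ if $(i\,j)$ is a 2-cycle of $\pi^*$.

**Proof of Lemma 1.** Write $\widetilde\pi=\pi^*\circ\gamma_1\cdots\gamma_h$ with disjoint cycles $\gamma_t$. Then $F(\widetilde\pi)-F(\pi^*)=\sum_tD(\gamma_t)$. Each $D(\gamma_t)$ is non-positive, since otherwise omitting $\gamma_t$ would lower $F$. By (a), each $\gamma_t$ is a 2-cycle of $\pi^*$. Thus $\widetilde\pi$ is $\pi^*$ with these 2-cycles erased, and $U$ consists of $S_*^c$ and the erased pairs.

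Let $(i\,i')$ be erased and let $l\in U\setminus\{i,i'\}$. We claim that $g_{ii'}>g_{il}$.

If $l\notin S_*$, replace $(i\,i')$ in $\pi^*$ by $(i\,l)$. This composes $\pi^*$ with a 3-cycle, so (a) gives $g_{ii'}-g_{il}>0$.

Otherwise $l$ belongs to another erased pair $(l\,l')$. Replace both pairs by $(i\,l)$. This composes $\pi^*$ with a 4-cycle, so
$$0<g_{ii'}-g_{il}+D((l\,l'))\le g_{ii'}-g_{il}.$$

By the claim and (c), Step 2 selects every erased pair and no other pair meeting one. By (b), it selects no pair inside $S_*^c$. ∎

**Proof of Lemma 2.** Put $\delta=\sqrt Q$. Enlarging $C$, we may assume that $\delta$ is below a small universal constant. Let $s$ attain the minimum in (3). Then $s\in(0,1/2]$, and

$$k\varphi(1/2)^{1/2}\le\delta,\qquad n^s\varphi(s)^{1/2}\le\delta k^{-(1-s)/2}. \tag{7}$$

By (6) and Markov's inequality, (b) fails with probability at most $n^2e^2e^{-(1-s)\tau}\varphi(s)=e^2Q_2$. Similarly, (c) fails with probability at most $ke^2e^{s\tau}\varphi(s)=e^2Q_2$. It remains to show that (a) fails with probability $O(\delta^2)$.

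*Step 1: Decomposition of cycles.* Call an arc $i\to\gamma(i)$ *fixing* if $\pi^*(\gamma(i))=i$. Both ends of such an arc lie in $S_*$. Suppose that $\gamma$ has length $r$, contains $a$ indices outside $S_*$, and has $b$ fixing arcs. Then $e^{-D(\gamma)}=n^{b-a}R(\gamma)$. Call $\gamma$ *bad* if $D(\gamma)\le r$. By (6), for every $\theta\in[0,1]$,

$$\mathbf{P}(\gamma\text{ is bad})\le e^rn^{\theta(b-a)}\varphi(\theta)^{r/2}. \tag{8}$$

Suppose that $\gamma$ meets $S_*$ and has a non-fixing arc. Its fixing arcs then partition its indices in $S_*$ into $\ell\ge1$ directed paths, which we call *blocks*. A block with $p\ge0$ arcs has the form $(i_0,\dots,i_p)$ with $i_t=(\pi^*)^{-t}(i_0)$. For each $p$ there are thus at most $k$ possible blocks.

Each block is joined to the next by a *bridge* through $q\ge0$ indices outside $S_*$. If the blocks and bridges have parameters $p_t,q_t$, then $r=\ell+\sum_t(p_t+q_t)$.

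*Step 2: Cycles for which (8) suffices.* We treat three families.

(i) There are at most $n^r$ cycles of length $r$ inside $S_*^c$. By (7) and (8) with $\theta=1-s$, their total contribution is at most $(e\delta)^r$.

(ii) Consider $\ell=1$ and $p_1q_1=0$. For given $r$, there are at most $k$ cycles with $q_1=0$ and at most $kn^{r-1}$ with $p_1=0$. Use $\theta=s$ and $\theta=1-s$, respectively. Each group contributes at most
$$e^rkn^{s(r-1)}\varphi(s)^{r/2}\le(e\delta)^r(k/n)^s\le(e\delta)^r.$$

(iii) If every arc is fixing, then $\gamma^{-1}$ is a cycle of $\pi^*$, and (a) concerns only $r\ge3$. There are at most $k$ such cycles. With $\theta=s$, those of length $r$ contribute at most $(e\delta)^rk^{1-r(1-s)/2}$. This is at most $(e\delta)^r$ unless $r=3$ and $s>1/3$.

In that last case we use $\theta=2/7$. By concavity of $\log(1+x)$, the function $J(\theta)=-\log\varphi(\theta)/(2\theta(1-\theta))$ is non-increasing on $(0,1/2]$. With $\beta=\log k/\log n$, (7) gives
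$$J(2/7)\ge\max\Big\{4\beta,\ \frac1{1-s}+\frac\beta{2s}\Big\}\log n+4\log(1/\delta).$$
We claim that the maximum is at least $\frac75+\frac{49}{30}\beta$. For $\beta\ge0.6$ its first entry suffices. For $\beta\le0.6$ we use its second entry, and by linearity in $\beta$ we only need to check the endpoints. At $\beta=0$ we have $1/(1-s)>3/2>7/5$. At $\beta=0.6$ we have
$$\frac1{1-s}+\frac{0.3}s\ge(1+\sqrt{0.3})^2>2.38=\frac75+\frac{49}{30}\cdot0.6.$$
Since $-\frac32\log\varphi(2/7)=\frac{30}{49}J(2/7)$, it follows that $kn^{6/7}\varphi(2/7)^{3/2}\le\delta^2$. These 3-cycles therefore contribute at most $e^3\delta^2$.

Summing over $r\ge2$, the three families contribute $O(\delta^2)$.

*Step 3: Kernels for blocks and bridges.* Set $s_1=\min\{2s/(1+s),1/2\}$ and $s_q=s$ for $q\ge2$. Define $M_0(v,y)=L(v,y)^{1/2}$ and, for $q\ge1$,

$$H_q(v,y)=n^{qs_q}\int T_{s_q}^q(v,v')L(v',y)^{1-s_q}\,d\nu(v'),\qquad M_q(v,y)=H_q(v,y)^{1/(2(1-s_q))}.$$

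Here $T^q$ is the kernel of the $q$-th operator power. Powers of $M_q$ below are pointwise. We claim that

$$k\|M_q\|_{\rm HS}^2\le\delta^{\max\{q,2\}},\qquad q\ge1. \tag{9}$$

Write $\theta=s_q$ and $T=T_\theta$. As $L^{1-\theta}=L^{1-2\theta}M_0^{2\theta}$, Hölder's inequality gives the pointwise bound $H_q\le n^{q\theta}(T^qL)^{1-2\theta}(T^qM_0)^{2\theta}$, where $T^q$ acts on the first variable. Raise this to the power $1/(1-\theta)$, integrate, and apply Hölder's inequality again. Since $\int L(v,y)\,d\mu(y)=1$, we obtain

$$\|M_q\|_{\rm HS}^{2(1-\theta)}\le n^{q\theta}\,\langle1,T^q1\rangle^{1-2\theta}\,\|T^qM_0\|_{\rm HS}^{2\theta}. \tag{10}$$

We will use $\|M_0\|_{\rm HS}=1$ and $M_0M_0^*=T_{1/2}$.

For $q\ge2$, the right side of (10) is at most
$$n^{qs}\|T\|_{\rm op}^q\le\big(n^s\varphi(s)^{1/2}\big)^q\le\delta^qk^{-(1-s)},$$
which proves (9).

For $q=1$ and $s\ge1/3$, we have $\theta=1/2$. Using $\varphi(1/2)\le\varphi(s)$ and $k\le n$,
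$$\|M_1\|_{\rm HS}^2\le n\operatorname{tr}T_{1/2}^3\le n\varphi(s)^{3/2}\le\delta^3n^{1-3s}k^{-3(1-s)/2}\le\delta^3/k.$$

For $q=1$ and $s<1/3$, we have $\theta=2s/(1+s)$. Put $w_j=2\theta(1-\theta)\lambda_j$. Gaussian integration and the pointwise bound $T_{1/2}\le T$ give
$$\langle1,T1\rangle=\prod_j(1+w_j)^{-1/2},\qquad \|TM_0\|_{\rm HS}^2=\operatorname{tr}(T^2T_{1/2})\le\operatorname{tr}T^3=\prod_j(1+\tfrac32w_j)^{-1}.$$
The last identity holds because the Laplacian of a triangle has eigenvalues $0,3,3$. Raising (10) to the power $1+s$ gives

$$\|M_1\|_{\rm HS}^{2(1-s)}\le n^{2s}\prod_j\Big[(1+w_j)^{1-3s}(1+\tfrac32w_j)^{4s}\Big]^{-1/2}. \tag{11}$$

By Cauchy–Schwarz, the logarithmic derivative of the bracket with respect to $w\ge0$ satisfies
$$\frac{1-3s}{1+w}+\frac{6s}{1+3w/2}\ge\frac{(1+3s)^2}{1+3s+(1+6s)w}\ge\frac{1+3s}{1+(1+3s)w}.$$
Integrating from zero, the $j$-th bracket is at least
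$$1+(1+3s)w_j\ge1+(1+s)^2w_j=1+4s(1-s)\lambda_j.$$
The right side of (11) is therefore at most $n^{2s}\varphi(s)\le\delta^2k^{-(1-s)}$. This completes the proof of (9).

*Step 4: Truncation.* Give a block $(i_0,\dots,i_p)$ the weight
$$V=n^p\,\frac{\prod_{t=0}^{p-1}L(v_{i_{t+1}},y_{i_t})}{\prod_{t=0}^pL(v_{i_t},y_{i_t})},$$
and call $(v_{i_0},y_{i_p})$ its *ends*. Consider a bridge $(j_1,\dots,j_q)$ from the last response $y$ of one block to the first vector $v$ of the next. Give it ends $(v,y)$ and weight
$$Z=n^{-q}\,\frac{L(v_{j_1},y)L(v_{j_2},y_{j_1})\cdots L(v,y_{j_q})}{\prod_{t=1}^qL(v_{j_t},y_{j_t})},$$
with $Z=L(v,y)$ if $q=0$. Then $e^{-D(\gamma)}=\prod_{t=1}^\ell V_tZ_t$.

Integrate against the density of the records and use the definition of $T_\theta$. For $p,q\ge1$, any $f\ge0$ and fixed $(v,y)$, this gives

$$\mathbf{E}\big[V^{s_p}f(v_{i_0},y_{i_p})\big]=\iint H_pf,\qquad n^q\,\mathbf{E}Z^{1-s_q}=H_q(v,y). \tag{12}$$

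In what follows, $M_p$ and $M_q$ are evaluated at the ends of the block or bridge in question.

We truncate blocks from above. Let $\mathcal{G}$ be the event that $V\le M_p^{-2}$ for every possible block with $p\ge1$. For one block, Markov's inequality and (12) bound the failure probability by $\mathbf{E}(VM_p^2)^{s_p}=\|M_p\|_{\rm HS}^2$. Hence, by (9),
$$\mathbf{P}(\mathcal{G}^c)\le k\sum_{p\ge1}\|M_p\|_{\rm HS}^2=O(\delta^2).$$
Put $\overline V=V^{s_p}M_p^{2s_p-1}$ for $p\ge1$, and $\overline V=V^{1/2}$ for $p=0$. Since $s_p\le1/2$, we have $V^{1/2}\le\overline V$ on $\mathcal{G}$. For all $p\ge0$,

$$\mathbf{E}\big[\overline Vf(v_{i_0},y_{i_p})\big]=\iint M_pf. \tag{13}$$

We split bridges according to their weight. Call a bridge *large* if $q\ge1$ and $Z>M_q^2$. A bridge that is not large satisfies $Z^{1/2}\le M_q$, a bound that does not involve its indices. A large bridge satisfies $Z^{1/2}\le\overline Z:=Z^{1-s_q}M_q^{2s_q-1}$. By (12), for fixed ends,

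$$n^q\,\mathbf{E}\overline Z=M_q(v,y). \tag{14}$$

*Step 5: The remaining cycles.* These have $\ell\ge2$, or $\ell=1$ and $p_1,q_1\ge1$. A *description* consists of such $\ell$ and $(p_t,q_t)_{t\le\ell}$, a list of $\ell$ disjoint blocks with parameters $p_t$, a set $A\subseteq\{t:q_t\ge1\}$, and distinct indices from $S_*^c$ for the bridges in $A$. Indices for the other bridges are not specified. To a description we attach
$$\Xi=e^{r/2}\prod_{t=1}^\ell\overline V_t\prod_{t\in A}\overline Z_t\prod_{t\notin A}M_{q_t}.$$
On $\mathcal{G}$, every remaining bad cycle yields a description with $\Xi\ge1$: take $A$ to be its set of large bridges. The probability that $\mathcal{G}$ holds and such a cycle exists is thus at most $\sum\mathbf{E}\Xi$, summed over descriptions.

The records in a description are independent. We first integrate out the bridges in $A$ and sum over their indices, using (14). We then integrate out the blocks, using (13). There are at most $k^\ell$ lists of blocks and $2^\ell$ sets $A$. With $v_{\ell+1}=v_1$, we obtain
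$$\sum\mathbf{E}\Xi\le\sum_{\ell\ge1}(2\sqrt e\,k)^\ell\sum_{(p_t,q_t)}\int\prod_{t=1}^\ell e^{(p_t+q_t)/2}M_{p_t}(v_t,y_t)\,M_{q_t}(v_{t+1},y_t).$$

Let $M_+=\sum_{q\ge1}e^{q/2}M_q$ and $M=M_0+M_+$. By (9), $\|M_+\|_{\rm HS}=O(\delta/\sqrt k)$. The term $\ell=1$ equals $2\sqrt e\,k\|M_+\|_{\rm HS}^2=O(\delta^2)$. For $\ell\ge2$, the term equals
$$(2\sqrt e\,k)^\ell\operatorname{tr}\big[(MM^*)^\ell\big]\le\big(2\sqrt e\,k\|M\|_4^2\big)^\ell,$$
where $\|\cdot\|_4$ is the Schatten 4-norm. By (7), $\|M_0\|_4^2=\|T_{1/2}\|_{\rm HS}\le\delta/k$. Also $\|M_+\|_4\le\|M_+\|_{\rm HS}$. Hence $k\|M\|_4^2=O(\delta)$, and the sum over $\ell\ge2$ is $O(\delta^2)$. ∎

**Proof of Theorem 1.** The first assertion follows from Lemmas 1 and 2, since $\mathcal{E}_1\subseteq\mathcal{E}_0$.

For the second, suppose that $Q\le\eta$. Taking $\theta=1-s$, with $s$ the minimizer in (3), shows that $\tau_\eta\le\tau$. Thus $\mathcal{E}_1$ implies (a) and (c) with threshold $\tau_\eta$ and margin zero. By (6) and Markov's inequality, $\mathbf{P}(g_{ij}\ge\tau_\eta)\le\eta/n^2$ for distinct $i,j\notin S_*$. A union bound and Lemma 1 finish the proof. ∎

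**Proof of Theorem 2.** A superscript $\epsilon$ denotes evaluation at noise level $(1-\epsilon)\sigma$. Constants $c,C$ are universal, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Put $z_j=4s(1-s)\lambda_j$ and $\zeta(s)=\sum_jz_j/(1+z_j)$. The weighted AM–GM inequality gives $1+uz\ge(1+z)u^{z/(1+z)}$ for $u>0$. Taking $u=(1-\epsilon)^{-2}$ yields

$$\varphi^\epsilon(s)\le e^{-\epsilon\zeta(s)}\varphi(s). \tag{15}$$

We prove both assertions for $Q_1^\epsilon$ and for $Q_2^\epsilon$ separately.

*The term $Q_1$.* Draw $\pi^*$ uniformly from the permutations of $\{1,\dots,k\}$. Let $N_1$ count the pairs $i<j\le k$ with $R((i\,j))>1$. The Bayes rule maximizes the likelihood, so it errs if $N_1>0$.

Let $\Delta=\|v_1-v_2\|/\sqrt2$ and $\zeta=\zeta(1/2)$. Given $v_1,v_2$, the variable $\log R((1\,2))$ is $N(-2\Delta^2,4\Delta^2)$. It is positive with probability at least $ce^{-\Delta^2/2}/(1+\Delta)$. We have $\mathbf{E}e^{-\Delta^2/2}=\varphi(1/2)$, and $\Delta^2$ has mean $\zeta$ under the law tilted by $e^{-\Delta^2/2}$. Jensen's inequality therefore gives
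$$\mathbf{E}N_1\ge cQ_1/(1+\sqrt\zeta).$$

Disjoint pairs give independent events. For overlapping pairs, conditioning on the first record gives
$$\mathbf{P}\big(R((1\,2))>1,\ R((1\,3))>1\big)\le\mathbf{E}\sqrt{R((1\,2))R((1\,3))}=\|T_{1/2}M_0\|_{\rm HS}^2\le\varphi(1/2)^{3/2}.$$
Thus $\operatorname{Var}N_1\le\mathbf{E}N_1+Q_1^{3/2}$. By (15), $Q_1\ge e^{\epsilon\zeta}Q_1^\epsilon$, so
$$\frac{\operatorname{Var}N_1}{(\mathbf{E}N_1)^2}\le C(1+\zeta)\big(Q_1^{-1}+Q_1^{-1/2}\big)\le C_\epsilon\big((Q_1^\epsilon)^{-1}+(Q_1^\epsilon)^{-1/2}\big).$$
Both assertions for $Q_1^\epsilon$ now follow from $\mathbf{P}(N_1>0)\ge(\mathbf{E}N_1)^2/\mathbf{E}N_1^2$.

*The term $Q_2$.* For a 2-cycle $(i\,j)$ of $\pi^*$, let $g=g_{ij}=\langle y_i-y_j,v_i-v_j\rangle$ and $p=\mathbf{P}(g\le\tau)$. We first show that

$$kp\ge c_\epsilon Q_2^\epsilon. \tag{16}$$

By (6), $f(\theta):=k\,\mathbf{E}e^{-\theta(g-\tau)}=n^{2\theta}k^{1-\theta}\varphi(\theta)$. Let $s$ minimize $f$ on $[0,1/2]$. Since $f'(1/2)>0$, either $f'(s)=0$, or $s=0$ and $f'(0)\ge0$. Under the law $\mathbf{P}_s$ tilted by $e^{-sg}$, it follows that $\mathbf{E}_sg\le\tau$ and $s(\mathbf{E}_sg-\tau)=0$. With $\bar g=g-\mathbf{E}_sg$,
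$$kp=Q_2\,\mathbf{E}_s\big[e^{s(g-\tau)}\mathbf{1}\{g\le\tau\}\big]\ge Q_2\,\mathbf{E}_s\big[e^{s\bar g}\mathbf{1}\{\bar g\le0\}\big].$$

Tilting by a quadratic form preserves centered Gaussian laws. Hence, under $\mathbf{P}_s$, $\bar g$ has the form $\sum_ja_j(\xi_j^2-1)$ with independent standard Gaussian $\xi_j$. If $\varsigma^2$ is its variance, then $\mathbf{E}_s\bar g^4\le15\varsigma^4$. Hölder's inequality gives $\mathbf{E}_s|\bar g|\ge\varsigma/\sqrt{15}$. As $\bar g$ is centered, $\frac12\mathbf{E}_s|\bar g|\le\varsigma\,\mathbf{P}_s(\bar g\le0)^{1/2}$, so $\mathbf{P}_s(\bar g\le0)\ge1/60$. By Chebyshev's inequality, $\mathbf{P}_s(-11\varsigma\le\bar g\le0)\ge1/120$. Moreover,
$$s^2\varsigma^2=s^2(\log\varphi)''(s)=\sum_j\Big[\frac{4s^2\lambda_j}{1+z_j}+\frac{8s^2(1-2s)^2\lambda_j^2}{(1+z_j)^2}\Big]\le2\zeta(s).$$
Combining these facts with (15) gives
$$kp\ge\tfrac1{120}\,Q_2^\epsilon\exp\big(\epsilon\zeta(s)-11\sqrt{2\zeta(s)}\big),$$
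which proves (16).

Now let $h=\lceil k/4\rceil\le k/2$. Draw $K$ uniformly from $\{0,\dots,h\}$, and draw $\pi^*$ uniformly from the $I_K$ products of $K$ disjoint transpositions. For $1\le j\le h$, we have $n-2j+2\ge\max\{2,n/2\}$, and therefore
$$\frac{I_j}{I_{j-1}}=\frac1j\binom{n-2j+2}{2}\ge\frac{n^2}{8k}.$$

Let $N_2$ count the 2-cycles of $\pi^*$ with $g_{ij}\le\tau$. Given $K$, it is binomial with parameters $K$ and $p$. Erasing one such 2-cycle multiplies the likelihood by at least $k/n^2$ and the prior mass by at least $n^2/(8k)$. The posterior $w$ thus satisfies $w(\pi^*)\le(1+N_2/8)^{-1}$. For any estimator,
$$\mathbf{P}(\widehat\pi=\pi^*)^2\le\big(\mathbf{E}\max_\pi w(\pi)\big)^2\le\mathbf{E}\sum_\pi w(\pi)^2=\mathbf{E}\,w(\pi^*)\le\mathbf{E}(1+N_2/8)^{-1}.$$
Since $\mathbf{P}(K\ge k/8)\ge1/2$, we conclude that
$$\mathsf{err}^*\ge\mathbf{P}(N_2\ge1)/18\ge(1-e^{-kp/8})/36.$$
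If $kp\to\infty$, then $N_2\to\infty$ in probability and $\mathsf{err}^*\to1$. In view of (16), this completes the proof. ∎

**Proof of Corollary 1.** We have $\varphi^\epsilon(s)\ge(1-\epsilon)^{\mathrm{rank}(\mathbf{B}^*)}\varphi(s)$. Part 1 follows from Theorems 1 and 2 with $\epsilon=1/2$.

For part 2, consider any $\sigma$ with $Q(\sigma)\le\sqrt k$. Both at $s=1/2$ and at the minimizer in (3), we have $\varphi(s)\le k^{-1/2}$. Hence $\sum_jz_j\ge\log k$, and
$$\zeta(s)\ge\frac{\sum_jz_j}{1+z_1}\ge\zeta_0:=\tfrac12\min\{\log k,\varrho\}\to\infty.$$
By (15), $Q((1-\epsilon)\sigma)\le e^{-\epsilon\zeta_0}Q(\sigma)$ for every such $\sigma$. Consequently, for every fixed $\epsilon\in(0,1)$,
$$Q((1-\epsilon)\sigma_*)\le e^{-\epsilon\zeta_0}\to0,\qquad Q(\sigma_*/(1-\epsilon))\ge\min\{\sqrt k,e^{\epsilon\zeta_0}\}\to\infty.$$
Theorem 1 gives the positive statement. The negative one follows from Theorem 2 with an $\epsilon'>0$ satisfying $(1-\epsilon')^2(1+\epsilon)\ge1$. ∎

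**Proof of Theorem 3.** We use the following bounds [5, Theorem II.13] with $u=2\sqrt{\log n}$. The largest singular value of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$. For $a\ge b$, the smallest falls below $\sqrt a-\sqrt b-u$ with probability at most $e^{-u^2/2}$. By Gaussian concentration, the norm of a standard Gaussian vector in $\mathbb{R}^a$ exceeds $\sqrt a+u$ with at most the same probability.

Let $\Lambda=m+\log n$. With probability at least $1-1/n$, we have $\max_i\|e_i\|^2\le5\Lambda$. Assume this bound, the event $\mathcal{E}_1$ for $\mathbf{B}^*$, and $\max_i\|(\widehat{\mathbf{B}}-\mathbf{B}^*)^\top x_i\|\le1/(10\sqrt\Lambda)$. By Lemma 1, it suffices to prove $\mathcal{E}_0$ for $\widehat{\mathbf{B}}$.

Each inequality in $\mathcal{E}_1$ concerns a cycle $\gamma$ of some length $r$ and has the form
$$\tfrac12\|u_1\|^2-\tfrac12\|u_0\|^2>t+r,\qquad|t|\le r\log n.$$
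Here $u_0$ and $u_1$ stack the $r$ residuals under $\pi^*$ and $\pi^*\circ\gamma$, and $t$ does not depend on $\mathbf{B}$. Their versions $\widehat u_0,\widehat u_1$ for $\widehat{\mathbf{B}}$ differ from them by at most $\sqrt r/(10\sqrt\Lambda)$ in norm.

Suppose that $\frac12\|\widehat u_1\|^2-\frac12\|\widehat u_0\|^2\le t$. Since $\|u_0\|^2\le5r\Lambda$ and $t\le r\Lambda$, all four norms are then at most $3\sqrt{r\Lambda}$. Each halved squared norm thus changes by at most $0.3r$, contradicting the margin $r$. This proves the first assertion.

For the second, put $\Lambda'=d+m+\log n$ and $n_0=\lfloor n/(2k+1)\rfloor$. At least $k+1$ groups avoid $S_*$; call them clean. In a clean group, the operator-norm error of least squares is at most the norm of a $d\times m$ standard Gaussian matrix divided by the smallest singular value of the group's design. For $C_1$ large, with probability at least $1-2/n$, all clean fits lie within $\Delta_0=5\sqrt{\Lambda'/n_0}$ of $\mathbf{B}^*$.

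Every clean fit then has median distance at most $2\Delta_0$. So $\widehat{\mathbf{B}}_{\rm med}$ is within $2\Delta_0$ of $k+1$ fits, one of which is clean. It follows that $\|\widehat{\mathbf{B}}_{\rm med}-\mathbf{B}^*\|_{\rm op}\le3\Delta_0$. Also $\max_i\|x_i\|\le\sqrt{5\Lambda'}$ with probability at least $1-1/n$. The product of these two bounds is at most $1/(10\sqrt\Lambda)$ when $C_1$ is large enough. ∎

**Proof of Proposition 1.** *Part 1.* Concavity gives $\log(1+u\lambda_j)\ge(\lambda_j/\lambda_1)\log(1+u\lambda_1)$ for $u\ge0$. Thus, for $s\le1/2$,
$$\varphi(s)\le(1+2s\,\mathtt{SNR}/\varrho)^{-\varrho/2}. \tag{17}$$
The first term in (5) therefore ensures $Q_1\le\eta$. Put $\ell_0=\log(n/\eta)$. If $\varrho\le2\ell_0$, the choice $s=\varrho/(4\ell_0)$ gives $Q_2\le k(2e\ell_0/\mathtt{SNR})^{\varrho/2}\le\eta$. If $\varrho>2\ell_0$, the choice $s=1/2$ gives $Q_2\le\eta$ as soon as $\mathtt{SNR}\ge\varrho[(nk/\eta)^{2/\varrho}-1]$. By $e^x-1\le xe^x$, this last quantity is at most $4e\ell_0(k/\eta)^{2/\varrho}$, and $4e<11$.

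*Part 2.* By Corollary 1 it suffices to evaluate $\min\{1,Q\}$. The upper bound follows from (17), with $s=1/2$ for $Q_1$ and $s=1/(3\log n)$ for $Q_2$. For the lower bound, $Q_1\gtrsim k^2\min\{1,1/\mathtt{SNR}\}^{r_0/2}$. Since $n^{2s}k^{-s}\ge n^s\gtrsim(1+s\log n)^{r_0/2}$, we also have
$$Q_2\gtrsim k\min_s\Big(\frac{1+s\log n}{1+4s\,\mathtt{SNR}}\Big)^{r_0/2}\gtrsim k\min\Big\{1,\frac{\log n}{\mathtt{SNR}}\Big\}^{r_0/2}.$$

*Part 3.* For $\mathtt{SNR}\le5\log n$, we have $\lambda_1=\mathtt{SNR}/\varrho\to0$. Hence $-\log\varphi(s)=(2+o(1))s(1-s)\mathtt{SNR}$ uniformly in $s$. Up to factors $1+o(1)$, the condition $Q_1\le1$ reads $\mathtt{SNR}\ge4\log k$, and $Q_2\le1$ reads
$$\mathtt{SNR}\ge\min_{0<s\le1/2}\Big\{\frac{\log n}{1-s}+\frac{\log k}{2s}\Big\}=\Big(\sqrt{\log n}+\sqrt{\tfrac12\log k}\Big)^2.$$
Both values are at most $4\log n$, so the critical SNR lies in the range considered. ∎
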